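# The Activation Fractal Determines a Recurrent Neural Network – A Rigidity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent neural network (RNN) with small weights, driven by a finite-state source, visits a fractal set of activations. Tiňo and Hammer (2003) bounded the dimension of this set. We ask how much of the network can be read back from the set once inputs, outputs and temporal order have been discarded. For a generic tanh network whose fractal has dimension strictly between zero and one, we prove that the fractal determines the recurrent weights, the net input of every symbol, and the language of the source. An arbitrarily small piece, seen in unknown affine coordinates, determines them up to a relabelling of the neurons and a sign that alternates in time. Uniqueness holds against all contractive networks of the same size and all strongly connected sources, and the activation clusters may overlap. The hypotheses hold almost surely for random small weights. The conclusion can fail at dimension one.

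## 1 Introduction

The states of an RNN reading a symbolic sequence form clusters before any learning has taken place (Kolen, 1994; Christiansen & Chater, 1999). Tiňo and Hammer (2003) studied these clusters for a contractive network fed from a finite transition diagram. They treated the network as an iterated function system (IFS), and bounded the dimension of its activation set by multiples of the entropy of the source. Their motivation was to tell the structure produced by training from the structure produced by the architecture.

This suggests a prior question. Suppose we are shown only the cloud of activations, with no symbols or time stamps attached. *Could another network, perhaps driven by another automaton, have produced the same cloud?* For linear units it could, since an IFS and its second iterate have the same attractor. It is also conceivable that a change of weights could be compensated by a change of automaton.

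We show that for generic sigmoid networks with small weights neither happens. The cloud determines both the network and the input language. Up to explicit symmetries, so does every piece of it (Theorem 5.2 and Corollary 5.3).

The proof goes through dimension. A second network with the same fractal would supply a new composition of tanh layers that maps part of the fractal into itself. Different compositions of tanh layers cannot imitate one another, because of their behavior at infinity. An entropy argument then shows that the new composition would make the fractal larger than it is.

Section 2 fixes notation. Section 3 proves a lower dimension bound for overlapping analytic IFSs, and Section 4 establishes the rigidity of tanh layers. The two are combined in Section 5. Earlier work is discussed in Section 6, Section 7 gives examples marking the limits of the result, and Section 8 concludes.

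## 2 Driven networks, contractions and entropy

Throughout, $I=[-1,1]^N$, juxtaposition of maps means composition, and $\tanh$ acts coordinatewise. We write $\alpha_{\max}(W)$ for the largest singular value of $W$, and $\dim_H$ for Hausdorff dimension.

### 2.1 Networks driven by transition graphs

A symbol acts on a first-order RNN only through its net input, that is, its weighted code plus the bias. We identify the symbol with this vector. The alphabet is thus a finite set $\mathcal A\subset\mathbb R^N$, and

$$f_a(x)=\tanh(Wx+a),\qquad f_{a_1\dots a_n}=f_{a_1}\cdots f_{a_n}.$$

**Definition 2.1** *A source is the set $\Sigma$ of label sequences $\omega=\omega_1\omega_2\dots$ of the infinite paths in a finite, strongly connected graph with edge labels in $\mathcal A$. A driven network is a pair $(W,\Sigma)$ with $\alpha_{\max}(W)<1$. Its activation fractal is*

$$K=\pi(\Sigma),\qquad \pi(\omega)=\lim_{n\to\infty}f_{\omega_1\dots\omega_n}(0).$$

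The most recent input is listed first, so our graph is the reverse of the diagram being traversed. If the network is run on a traversal containing every finite path, $K$ is the set of accumulation points of its states.

A *word of $\Sigma$* is the label of a finite path, and a *loop at $q$* is the label of a non-empty closed path at the vertex $q$. For a word $u$, let $[u]$ be the set of sequences in $\Sigma$ that begin with $u$. We call $\pi[u]$ a *cluster*. Let $K_q$ be the image under $\pi$ of the sequences readable from $q$. If $W$ is non-singular, all clusters and all the sets $K_q$ have dimension $\dim_HK$.

We may take the graph to be deterministic and to have a *synchronizing* word, meaning that all paths carrying this word end at one vertex (Lind & Marcus, 1995, Section 3.3). Any word containing a synchronizing word is then synchronizing. If $u$ is synchronizing and ends at $q$, then $\pi[u]=f_u(K_q)$.

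*Relabelling* by a signed permutation matrix $P$ turns $(W,\Sigma)$ into $(PWP^{-1},P\Sigma)$, whose fractal is $PK$.

### 2.2 Analytic contractions

Fix $\theta\in(0,1)$ and $\eta>0$. Let $\Omega$ be the open $\eta$-neighborhood of $I$ in $\mathbb C^N$, and $\Omega_0$ the closed $\theta\eta$-neighborhood. All holomorphic maps below are real at real points. Put

$$\|G\|=\sup_\Omega|DG|,\qquad \|G\|_0=\sup_{\Omega_0}|DG|.$$

Let $\mathcal H$ be the class of scalar or vector holomorphic maps on $\Omega$ with $\|G\|<\infty$. Convergence is locally uniform. By Montel's theorem, $\{\|G\|\le1\}$ is compact modulo additive constants.

An *analytic contraction* is a map $\gamma\in\mathcal H$ with $\gamma(I)\subseteq I$, $\|\gamma\|\le\theta$, and $D\gamma$ invertible on $I$. It maps $\Omega$ into $\Omega_0$, so

$$\|G\gamma\|\le\|G\|_0\,\|\gamma\|. \tag{1}$$

### 2.3 Entropy

For a bounded real random variable $Y$, let $H_j(Y)$ be the entropy in bits of $\lfloor2^jY\rfloor$. For $i\le j$ put $H_{i,j}=H_j-H_i$. This is a conditional entropy, so further conditioning cannot increase it.

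The value of $H_j(Y)$ changes by $O(1)$ if $Y$ is translated, perturbed by $O(2^{-j})$, or multiplied by a constant bounded away from $0$ and $\infty$. If $Y$ lies in an interval of bounded length, then

$$H_m(Y)=\frac1l\sum_{i=1}^mH_{i,i+l}(Y)+O(l). \tag{2}$$

We use the inverse theorem of Hochman (2014, Theorem 2.7), in the form obtained by averaging over its component measures.

**Theorem 2.2 (Hochman)** *For every $\epsilon>0$ and $l\ge1$ there is $\delta>0$ such that the following holds for all large $m$. Let $Y,B$ be independent, with values in intervals of a fixed length, and suppose $H_m(Y+B)<H_m(Y)+\delta m$. Then all but at most $\epsilon m$ of the indices $i\le m$ satisfy*

$$H_{i,i+l}(Y)>(1-\epsilon)l\qquad\text{or}\qquad H_{i,i+l}(B)<\epsilon l.$$

## 3 A dimension estimate for overlapping IFS

Let $\Gamma$ be a finite set of analytic contractions with attractor $K_\Gamma$. Words in $\Gamma^*$ act by composition.

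**Theorem 3.1** *Assume the following.*

- **(A1)** *There are $c\in(0,1]$ and a non-constant scalar $\psi_0\in\mathcal H$ with $\|\psi_0uv\|\ge c\|\psi_0u\|\,\|v\|$ for all $u,v\in\Gamma^*$.*
- **(A2)** *$\psi\gamma\ne\psi'\gamma'$ whenever $\gamma,\gamma'\in\Gamma$ are distinct and $\psi,\psi'\in\mathcal H$ are scalar and non-constant.*
- **(A3)** *No non-zero holomorphic function on $\Omega$ vanishes on $K_\Gamma$.*

*Then $\dim_HK_\Gamma\ge\min\{1,s\}$, where $\sum_{\gamma\in\Gamma}(c\|\gamma\|)^s=1$.*

For the proof, let $\omega_1,\omega_2,\dots\in\Gamma$ be independent with probabilities $p_\gamma=(c\|\gamma\|)^s$, and let $X=\lim\omega_1\cdots\omega_n(0)$. Write $p_v$ for the probability of the prefix $v$. Put

$$\mathcal P=\{\psi_0u/\|\psi_0u\|:u\in\Gamma^*\}.$$

Let $\mathcal C_j$ be the set of words $v$ with $\|v\|\le2^{-j}$ that have no proper prefix with this property. By (1) and (A1), all $\psi\in\mathcal P$ and $v\in\mathcal C_j$ satisfy

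$$\|\psi\|_0\ge c,\qquad \|\psi v\|\asymp2^{-j},\qquad p_v\le2^{-sj},\qquad |v|=O(j). \tag{3}$$

### 3.1 Separation of values

**Lemma 3.2** *There is an integer $R\ge2$ such that for every $\psi\in\mathcal P$, with probability $1-O(2^{-n})$,*

$$|\psi w(X)-\psi w'(X)|\ge2^{-Rn}$$

*for all distinct $w,w'\in\mathcal C_n$ of equal length.*

*Proof:* Let $\mathcal G$ consist of the functions $\lambda\psi\gamma-\lambda'\psi'\gamma'$ with $\psi,\psi'\in\mathcal P$, $\gamma\ne\gamma'$, $\lambda,\lambda'\ge0$ and $\max(\lambda,\lambda')=1$. We first show that for some $C,\kappa>0$,

$$\mathbb P(|G(X)|<r)\le Cr^\kappa\qquad(G\in\mathcal G,\ r>0). \tag{4}$$

Modulo constants, $\mathcal G$ is relatively compact, and its limits are non-constant by (3) and (A2). So at each point of $I$, each $G\in\mathcal G$ has a derivative of positive, uniformly bounded order whose modulus is uniformly bounded below. For $v\in\Gamma^n$, the set $v(\Omega)$ contains a complex ball of radius $2^{-O(n)}$ about $v(0)$. Cauchy's estimate gives $\sup_\Omega|Gv|\ge2^{-O(n)}$.

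Put $G_j=G\omega_1\cdots\omega_j$ and $b_j=\sup_\Omega|G_j|$. We may assume $|G|<1$ somewhere on $I$, so that $b_0=O(1)$. We have

$$b_{j+1}\le\sup_{\Omega_0}|G_j|\le b_j,\qquad b_n\ge2^{-O(n)}.$$

Hence there is a constant $c_1>0$ such that at least half of the times $j<n$ satisfy $\sup_{\Omega_0}|G_j|\ge c_1b_j$. Call these times *good*. Whether $j$ is good depends only on $\omega_1,\dots,\omega_j$.

At a good time, $G_j/b_j$ belongs to a fixed compact family of non-zero functions. By (A3) there are constants $l$ and $c_2>0$ such that $|G_j|\ge c_2b_j$ on $y(K_\Gamma)$ for some $y\in\Gamma^l$. Examine successive good times spaced at least $l$ apart. At each of them, the next $l$ letters spell $y$ with conditional probability at least $(\min p_\gamma)^l$. There are at least $\lfloor n/2l\rfloor$ such trials before time $n$. Thus $|G(X)|\ge2^{-O(n)}$ outside an event of exponentially small probability, which proves (4).

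Now write $w=u\gamma v$ and $w'=u'\gamma'v$ with $\gamma\ne\gamma'$. Then $\psi w-\psi w'=\lambda\,Gv$ with $G\in\mathcal G$ and $\lambda\ge c2^{-n}$. The law of $v(X)$ is at most $p_v^{-1}=2^{O(n)}$ times the law of $X$, and there are $2^{O(n)}$ pairs $w,w'$. A union bound using (4) proves the lemma for large $R$. □

### 3.2 Growth of entropy

*Proof of Theorem 3.1:* Let $a_m=\inf_{\psi\in\mathcal P}H_m(\psi X)$. Conditioning on the prefix of $\omega$ in $\mathcal C_j$ and using (3), we get

$$H_{j,j+m}(\psi X)\ge a_m-O(1)\qquad(\psi\in\mathcal P,\ j\ge0). \tag{5}$$

So $a_{j+m}\ge a_j+a_m-O(1)$, and $\alpha=\lim a_m/m$ exists.

*Step 1: $\dim_HK_\Gamma\ge\alpha$.* For $\psi\in\mathcal P$, the set $\psi(K_\Gamma)$ meets at least $2^{a_m}$ dyadic intervals of length $2^{-m}$. It therefore contains $2^{a_m-O(1)}$ sets $\psi v(K_\Gamma)$, $v\in\mathcal C_m$, at mutual distance at least $2^{-m}$. Each is a copy of some $\psi'(K_\Gamma)$, $\psi'\in\mathcal P$, scaled by at least $2^{-m-O(1)}$. Iterating and applying the mass distribution principle (Falconer, 1990) gives

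$$\dim_HK_\Gamma\ge\dim_H\psi(K_\Gamma)\ge\frac{a_m-O(1)}{m+O(1)}.$$

Now let $m\to\infty$. For the remaining steps suppose, for a contradiction, that $\alpha<\min\{1,s\}$.

*Step 2: convolution gains entropy.* We claim that for every $\beta>0$ there is $\delta>0$ with the following property for large $m$. If $\psi\in\mathcal P$, and $B$ is independent of $X$ and lies in an interval of a fixed length, then

$$H_m(B)\ge\beta m\quad\Longrightarrow\quad H_m(B+\psi X)\ge(\alpha+\delta)m. \tag{6}$$

Take $\epsilon$ small. By (5), choose $l$ so that $H_{i,i+l}(\psi X)\ge(\alpha-\epsilon)l$ always holds. Take $\delta\le\epsilon$ less than half the constant of Theorem 2.2.

Suppose the conclusion of (6) fails for a large $m$. Then Theorem 2.2 applies to $Y=\psi X$, and also $H_m(Y)\le(\alpha+2\epsilon)m$. Let $\phi$ be the proportion of indices satisfying the theorem's first alternative. By (2),

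$$\alpha+2\epsilon\ge\phi(1-\epsilon)+(1-\phi)(\alpha-\epsilon)-o(1),$$

so $\phi\le4\epsilon/(1-\alpha)$. By (2) again, $H_m(B)\le(\phi+2\epsilon)m+O(l)$. This is less than $\beta m$ for small $\epsilon$, proving (6).

*Step 3: overlaps supply a convolution.* Put $\beta=(s-\alpha)/4R$, take $\delta$ from (6), and fix a large $m$. For $n\to\infty$, choose $\psi\in\mathcal P$ with $H_{Rn}(\psi X)\le a_{Rn}+1$. Draw $w\in\mathcal C_n$ with probability $p_w$, independently of $\omega$. Then $Y=\psi w(X)$ has the law of $\psi X$. By (5),

$$H_n(Y)=\alpha n+o(n),\qquad H_{n,Rn}(Y)=\alpha(R-1)n+o(n). \tag{7}$$

Partition the functions $2^n\psi w$ into classes of $\|\cdot\|_0$-diameter at most $2^{-m}$. The number of classes can be bounded in terms of $m$ alone. Let $\bar w$ be a fixed representative of the class of $w$.

By (3), $w$ has entropy at least $sn$. By Lemma 3.2, with probability $1-o(1)$ it is determined by $\omega$, $|w|$ and $\lfloor2^{Rn}Y\rfloor$. Together with (7), this gives

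$$H_{n,Rn}(Y\mid\omega,\bar w)\ge(s-\alpha)n-o(n). \tag{8}$$

For $j>n$, write $X=v(X')$, where $v$ is the prefix of $\omega$ in $\mathcal C_{j-n}$. Put $B=\psi wv(0)$. By (1),

$$Y=B+\psi\bar wv(X')-\psi\bar wv(0)+O(2^{-j-m}). \tag{9}$$

Given $(v,\bar w)$, the variable $B$ is independent of the rest of $\omega$. Hence

$$h_j:=H_{j,j+m}(B\mid v,\bar w)=H_{j,j+m}(Y\mid\omega,\bar w)+O(1).$$

Condition on $v$, $\bar w$ and $\lfloor2^jB\rfloor$. The entropy $H_{j+m}$ of the conditional law of $B$ is at most $m$ and has mean $h_j$. So it exceeds $2\beta m$ with probability at least $h_j/m-2\beta$. On that event we apply (6) to (9), rescaled by $\|\psi\bar wv\|^{-1}\asymp2^j$. Off that event we use the lower bound $a_m-O(1)$, which holds for any independent sum with $\psi'X'$, $\psi'\in\mathcal P$. We obtain

$$H_{j,j+m}(Y)\ge(\alpha-\epsilon_m)m+\delta(h_j-2\beta m),$$

where $\epsilon_m\to0$ as $m\to\infty$, uniformly in $j$ and $n$. Summing over consecutive windows of length $m$ between $n$ and $Rn$, and using (8), gives

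$$H_{n,Rn}(Y)\ge(\alpha-\epsilon_m)(R-1)n+\tfrac12\delta(s-\alpha)n-o(n).$$

For large $m$ this contradicts (7). □

## 4 Rigidity of tanh layers

**Definition 4.1** *The weights $(W,\mathcal A)$ are generic if*

- **(G1)** *distinct letters differ in every coordinate, and $\mathcal A\cap(-\mathcal A)=\emptyset$;*
- **(G2)** *the entries of $W$ are algebraically independent over the field $\mathbb F$ generated by the numbers $\tanh(a_j-b_j)$, for $a,b\in\mathcal A$ and $1\le j\le N$.*

Fix generic weights. Then $W$ is non-singular, and the entries of $W^{-1}$ are also algebraically independent over $\mathbb F$.

A *layer* is any map $x\mapsto\tanh(Ux+d)$ with $U$ non-singular. It is a diffeomorphism of $\mathbb R^N$ onto the interior of $I$. The layers $f_a$, $a\in\mathcal A$, are called *native*. A *stack* $h=g_1\cdots g_n$ is a sequence of $|h|=n$ layers, acting by composition, with $g_1$ outermost.

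Two stacks $g_1\cdots g_n$ and $g_1'\cdots g_n'$ *match* if there are signed permutations $P_0,\dots,P_n$ with

$$g_i'P_i=P_{i-1}g_i\qquad(1\le i\le n).$$

Corresponding sub-stacks of matching stacks also match. The entries of $W$ have distinct non-zero absolute values. With (G1), this shows that for signed permutations $P,P'$,

$$WP=P'W\ \Rightarrow\ P=P'=\pm1,\qquad f_aP=P'f_b\ \Rightarrow\ P=P'=1,\ a=b. \tag{10}$$

For $v\in\mathbb R^N$, define $M_v$ by $M_v(\tanh z)=\tanh(z+v)$. Its $j$th coordinate is $x_j$ if $v_j=0$, and otherwise is

$$p_j-\frac{p_j^2-1}{x_j+p_j},\qquad p_j=\coth v_j. \tag{11}$$

Remove the polar hyperplanes $x_j=-p_j$ from $\mathbb R^N$, and let $Q_v$ be the component containing $I$. Then $M_v$ is a diffeomorphism from $Q_v$ onto $Q_{-v}$.

The arguments below rest on one contrast: at infinity $M_v$ is rational, whereas a layer saturates exponentially fast.

### 4.1 Behavior at infinity

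In this section a *read-out* is a real-analytic function on a connected neighborhood of $I$. An *arc* is an analytic map $z:(0,s_0]\to\mathbb R^N$ that extends meromorphically to $s=0$ and has a pole there. Let $\mathcal R(z)\ne\{0\}$ be the smallest subspace with a rational basis that contains the coefficients of all negative powers of $s$.

**Lemma 4.2** *Let $\psi$ be a read-out and $z$ an arc. If $\psi(\tanh z(s))$ extends analytically to $s=0$, then $\partial_v(\psi\circ\tanh)$ vanishes along $z$ for every $v\in\mathcal R(z)$.*

*Proof:* Let $\chi(s)$ be the analytic extension, $\varphi_j$ the principal part of $z_j$, and $J=\{j:\varphi_j\ne0\}$. After changing signs of coordinates, $\varphi_j(s)\to+\infty$ as $s\downarrow0$ for each $j\in J$. Taylor expansion in $s$ and the variables $e^{-2\varphi_j}$ gives, for small $s>0$,

$$0=\psi(\tanh z(s))-\chi(s)=\sum_{n\in\mathbb N^J}c_n(s)\,e^{-2\langle n,\varphi(s)\rangle}.$$

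Here the $c_n$ are analytic near $0$ and $|c_n|\le C^{1+|n|}$.

Order the polynomials $P=\langle n,\varphi\rangle$ in $1/s$ by their size as $s\downarrow0$. By Dickson's lemma, every subset of $\mathbb N^J$ has finitely many minimal elements. So these polynomials are well ordered, and each arises from finitely many $n$. Let $c_P$ be the sum of the corresponding $c_n$.

Suppose $P$ is least with $c_P\not\equiv0$. The sum of the terms with $\langle n,\varphi\rangle>P$ is bounded by a constant times the exponentials of its finitely many minimal indices. Hence $c_P(s)=O(e^{-\epsilon/s})$ for some $\epsilon>0$, which is impossible for a non-zero analytic function. So every $c_P$ vanishes.

A vector $v\in\mathcal R(z)$ is orthogonal to every integer vector $n$ with $\langle n,\varphi\rangle=0$. In particular it is supported on $J$, and replacing $z$ by $z+\tau v$ multiplies all the terms belonging to one $P$ by the same factor. Thus $\psi(\tanh(z(s)+\tau v))=\chi(s)$ for small $s$ and $\tau$. Differentiate in $\tau$ and continue analytically in $s$. □

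Call a read-out $\psi$ *full* if $\partial_v(\psi\circ\tanh)\not\equiv0$ for every $v\ne0$.

**Lemma 4.3** *Let $\psi$ be a read-out and $g$ a layer.*

*(a) If $\psi$ is full, the arcs along which $\psi g$ extends analytically to $s=0$ all lie in one Lebesgue-null set.*

*(b) The read-out $\psi g$ is full if $\psi$ is full, or if $\psi$ is non-constant and $g$ is native.*

*Proof:* Write $g(x)=\tanh(Ux+d)$. By Lemma 4.2, each arc in (a) lies in the zero set of $x\mapsto[\partial_v(\psi\circ\tanh)](Ux+d)$ for some non-zero integer vector $v$. These are countably many null sets.

For (b), suppose $\psi g$ is not full. Then $\psi g=\psi gM_v$ on $Q_v$ for some $v\ne0$. Choose $j$ with $v_j\ne0$. From every point of $I$, a half-line parallel to the $j$th axis runs to infinity inside $Q_v$. By (11), $\psi g$ is analytic at its infinite end.

If $\psi$ is full, this contradicts (a). If $g=f_a$, the corresponding arcs $z=Wx+a$ have $\mathcal R(z)=\mathbb R^N$, because the entries of a column of $W$ are rationally independent. Lemma 4.2 then makes $\psi$ constant. □

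### 4.2 Recovering the layers

**Lemma 4.4** *Let $\Psi=\psi g$ and $\Psi'=\psi'g'$, where $\psi,\psi'$ are full and $g,g'$ are layers. If $L$ is non-singular and*

$$\Psi(\tanh z)=\Psi'(\tanh(Lz+d))\qquad(z\in\mathbb R^N), \tag{12}$$

*then $L$ is a signed permutation and $d=0$.*

*Proof: Step 1: $L$ is rational.* Take a narrow open cone about a vector $\xi$ such that neither $\xi$ nor $L\xi$ has a zero coordinate. Far out in this cone, Taylor expansion at corners of $I$ writes both sides of (12) as absolutely convergent sums of multiples of $e^{2\langle n,z\rangle}$. We have $n\in\mathbb Z^N$ on the left and $n\in L^T\mathbb Z^N$ on the right.

Restrict to a ray on which all these frequencies are distinct. Uniqueness of Dirichlet series shows that the two sums have the same non-zero terms. Their frequencies span $\mathbb R^N$, since $\Psi$ is full. So $L$ is rational, and $\Lambda=\mathbb Z^N\cap L^{-1}\mathbb Z^N$ is a lattice of rank $N$.

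*Step 2: pairing the coordinates.* Consider the $2N$ affine forms $z_j$ (on the left) and $(Lz+d)_j$ (on the right). Write $\dot\ell$ for the linear part of a form $\ell$. For $v\in\Lambda$, along the line $z+\frac12v\log s$ we have

$$\tanh\ell=\frac{e^{2\ell(z)}s^{\dot\ell(v)}-1}{e^{2\ell(z)}s^{\dot\ell(v)}+1}.$$

This rational function of $s$ is regular for $s\ge0$. It has a real pole exactly when $\dot\ell(v)$ is odd, and the pole is at $s=-e^{2\tau_\ell}$, where $\tau_\ell=-\ell(z)/\dot\ell(v)$. Since $\Psi,\Psi'$ are analytic on $\mathbb R^N$, identity (12) persists as $s$ decreases through $0$ until the first pole.

We claim that if $\dot\ell(v)$ is odd, then some form on the other side is odd on $v$ and is a multiple of $\ell$. Choose $w\in\Lambda\cap\ker\dot\ell$ outside the kernels of the linear parts of all forms not parallel to $\ell$. Fix a ball of points $z$ on which $\tau_\ell<-1$. Replace $v$ by $v+2kw$ with $k$ a large integer. This preserves all parities and preserves $\tau_\ell$. It also gives $|\tau_{\ell'}|<1$ on the ball for every $\ell'$ not parallel to $\ell$.

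At most one other form is parallel to $\ell$, and it is on the other side. If the claim fails, the first pole therefore occurs on one side only, the same side throughout the ball. By (12), the function on that side extends analytically along an arc through $\tanh z$, or through $\tanh(Lz+d)$, for every $z$ in the ball. This contradicts Lemma 4.3(a) and proves the claim.

By the claim, if $v\in\Lambda$ has only even coordinates, so has $Lv$, and then $v\in2\Lambda$. The map $\Lambda/2\Lambda\to(\mathbb Z/2)^N$ is thus injective, hence onto. So every $z_j$ is odd on some $v$ and has a partner on the right. After absorbing a signed permutation into $g'$, we have $(Lz+d)_j=\lambda_jz_j$, where each $\lambda_j$ is a quotient of positive odd integers.

*Step 3: $\lambda_j=1$.* Fix all coordinates but the $j$th so that $\Psi$ remains non-constant. With $\lambda=\lambda_j$, identity (12) becomes $\phi(\tanh z)=\tilde\phi(\tanh\lambda z)$ in one variable. The continuation of Step 2 to $-1<s<0$ gives

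$$\phi(\coth z)=\tilde\phi(\coth\lambda z)\qquad(z<0).$$

As $x\to-\infty$, Taylor expansion gives $\phi(x)=c_0+c_1e^{\mu x}(1+O(e^{\epsilon x}))$ with $c_1\ne0$ and $\mu,\epsilon>0$. The same holds for $\tilde\phi$, with an exponent $\tilde\mu$. Let $z\uparrow0$ and take logarithms. The function $\mu\coth z-\tilde\mu\coth\lambda z$ differs from a constant by $O(e^{-\epsilon'/|z|})$. Being meromorphic, it is constant, and being odd, it is zero. Its limit at infinity gives $\mu=\tilde\mu$, and so $\lambda=1$. □

**Corollary 4.5** *Let $h,h'$ be stacks with native outermost layers and $2\le|h|\le|h'|$. If $\psi h=\psi'h'$ for non-constant read-outs $\psi,\psi'$, then the innermost $|h|-2$ layers of $h$ match the innermost $|h|-2$ layers of $h'$.*

*Proof:* Suppose at least three layers remain on each side. Lemmas 4.3(b) and 4.4 give $g'=Pg$ for the innermost layers $g,g'$ and some signed permutation $P$. Cancel $g$, absorb $P$ into the next layer of $h'$, and repeat. □

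### 4.3 Absence of invariant surfaces

A *leaf* of a map is a connected component of a level set. Call an analytic submersion $\Phi$ into $\mathbb R^r$, $0<r<N$, *regular* if it has no compact leaf. Every such submersion is regular on a small neighborhood of any given point. If $\Phi$ is regular and its domain contains the image of a stack $h$, then $\Phi h$ is regular on $\mathbb R^N$.

Any two points of a leaf are joined by an analytic path in the leaf. To see this, approximate a continuous path by a polynomial one with the same endpoints, and project it onto the leaf.

**Lemma 4.6** *Let $\Phi,\Phi':\mathbb R^N\to\mathbb R^r$ be regular, and let $a,b,d,d'\in\mathcal A$ with $a\ne b$. Then $\Phi f_df_a$ and $\Phi'f_{d'}f_b$ are not both constant on any submanifold of dimension $N-r$.*

*Proof:* Put $M=M_{b-a}$, $Q=Q_{b-a}$ and $Q'=Q_{a-b}$, so that $f_b=Mf_a$. By (G1), $Q$ and $Q'$ are products of half-lines. If the lemma fails, there are leaves $Y$ of $\Phi f_d$ and $Y'$ of $\Phi'f_{d'}$ such that $M$ maps a non-empty open part $Y_0$ of $Y\cap Q$ onto an open part of $Y'$.

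*Either $Y\not\subseteq Q$ or $Y'\not\subseteq Q'$.* Suppose $Y\subseteq Q$. Then $M(Y)\subseteq Y'$ by analytic continuation. The leaf of $\Phi$ containing $f_d(Y)$ is unbounded. Follow an analytic path in it from a point of $f_d(Y)$ until it first meets $\partial I$, at parameter $s=0$. Its preimage under $f_d$ is a path in $Y$ of the form

$$\tfrac12W^{-1}v\,\log(1/s)+O(1),\qquad v\in\mathbb Z^N\setminus\{0\}.$$

No coordinate of $W^{-1}v$ vanishes. By (11), the image of this path under $M$ tends to $p=(p_j)\notin Q'$. As $Y'$ is closed, it contains $p$.

*Both leaves are unions of parallel lines.* By symmetry, assume $Y\not\subseteq Q$. Join any $y\in Y_0$ to the complement of $Q$ by an analytic path in $Y$, and stop at the first exit. The image of this path under $M$ is an arc through $M(y)$ on which $\Phi'f_{d'}$ is constant. By Lemma 4.2, a vector $\xi'=W^{-1}v'$ with $v'\in\mathbb Z^N\setminus\{0\}$ is tangent to $Y'$ at $M(y)$.

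There are countably many $v'$. By Baire's theorem and analyticity, one such $\xi'$ is tangent to $Y'$ everywhere. The closed manifold $Y'$ then contains whole lines, so $Y'\not\subseteq Q'$. The same argument now gives a vector $\xi=W^{-1}v$, $v\in\mathbb Z^N\setminus\{0\}$, tangent to $Y$ everywhere.

*These directions generate too much.* By (11), the vector fields

$$\sum_j\xi_j\partial_j\qquad\text{and}\qquad\sum_j\frac{\xi_j'(x_j+p_j)^2}{p_j^2-1}\,\partial_j$$

are tangent to $Y_0$. So is their Lie bracket $2\sum_j\lambda_j(x_j+p_j)\partial_j$, where $\lambda_j=\xi_j\xi_j'/(p_j^2-1)$. Repeated brackets with this field show that the vectors $(\lambda_j^k\xi_j)_j$ are tangent for all $k\ge0$.

Each $\lambda_j$ is a non-zero quadratic form over $\mathbb F$ in the $j$th row of $W^{-1}$, so the $\lambda_j$ are distinct. Also, no $\xi_j$ vanishes. By Vandermonde's determinant these tangent vectors span $\mathbb R^N$, contradicting $r>0$. □

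**Lemma 4.7** *Let $\Gamma$ be a finite set of stacks that are analytic contractions without a common fixed point. Suppose it contains $\gamma=hf_u$ and $\gamma'=hf_{u'}$, where $u\ne u'$ have the same length and the same first letter, and $h$ may be empty. Let $\psi$ be a non-constant read-out. Then:*

*(a) $\psi$ is not constant on $K_\Gamma$;*

*(b) for all $x\in I$ and $e\in\mathbb R^N\setminus\{0\}$, some non-empty $w\in\Gamma^*$ has $D(\psi w)(x)e\ne0$.*

*Proof:* Cancel the longest common suffix of $u,u'$ and apply Lemma 4.6. This gives the following fact.

$(*)$ If $\Phi:\mathbb R^N\to\mathbb R^r$ is regular, then $\Phi\gamma$ and $\Phi\gamma'$ are not both constant on any submanifold of dimension $N-r$.

(a) Call the sets $w(K_\Gamma)$, $w\in\Gamma^*$, *pieces*. Let $k$ be the least dimension of an analytic submanifold $Z$ containing a piece. Pieces have no isolated points, so $k\ge1$.

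An analytic function that vanishes on a piece in $Z$ must vanish on a non-empty open subset of $Z$. Otherwise, take a point of the piece where its order of vanishing on $Z$ is least, say $m$. In a chart, some derivative of order $m-1$ has non-zero gradient at that point and vanishes on the piece nearby. Its zero set is locally a $(k-1)$-manifold containing a smaller piece, which is impossible.

If $k=N$, this proves (a). If $k<N$, compose a local defining map of $Z$ with a long word. This yields a regular $\Phi:\mathbb R^N\to\mathbb R^{N-k}$ vanishing on $K_\Gamma$. The preceding paragraph, applied to $Z=\Phi^{-1}(0)$ and the function $|\Phi\gamma|^2+|\Phi\gamma'|^2$, contradicts $(*)$.

(b) Choose $\Phi=(\psi w_1,\dots,\psi w_r)$ of rank $r$ at some point, with the $w_i$ non-empty and $r$ as large as possible. By (a), applied to a minor of $D\Phi$, it has rank $r$ at a point of $K_\Gamma$. After composition with a long word, $\Phi$ is a submersion on all of $\mathbb R^N$, and is regular if $r<N$. In that case maximality of $r$ forces $\Phi\gamma$ and $\Phi\gamma'$ to have the same leaves, contradicting $(*)$. Hence $r=N$, which gives (b). □

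## 5 Recovering an RNN from its fractal

In this section $(W,\Sigma)$ is a driven network with generic weights and

$$0<t:=\dim_HK<1.$$

Choose $\theta\in(\alpha_{\max}(W),1)$, and take $\eta$ so small that the $f_a$ are analytic contractions. For a word $u$, write $\|u\|=\|f_u\|$.

Fixed points of loops at $q$ are dense in $K_q$. So there are loops $u,u'$ at $q$ of equal length with different fixed points. Lemma 4.7, applied to $\{f_u,f_{u'},f_{uu},f_{uu'}\}$, gives two facts about every non-constant analytic map $F$ on a connected neighborhood of $I$.

- **(N1)** $F$ is not constant on $K_q$.
- **(N2)** For all $x\in I$ and $e\ne0$, some loop $w$ at $q$ has $D(Ff_w)(x)e\ne0$.

### 5.1 Stacks that map the fractal into itself

**Theorem 5.1** *Let $E\subseteq\Sigma$ satisfy $\dim_H\pi(E)=t$. Every stack $h$ with $h(K_q)\subseteq K_q$ matches $f_u$ for some word $u$ occurring in a member of $E$. In particular, every word of $\Sigma$ occurs in a member of $E$.*

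*Proof:* The last statement follows from the first and (10), because every word is part of a loop at $q$.

Let $L$ be the set of words occurring in members of $E$, and suppose $h$ matches none of them. Pad $h$ on both sides with long loops at $q$. This gives an analytic contraction $\tilde h$ whose two outermost layers belong to the padding. Let $S$ be the semigroup generated by $\tilde h$ and the maps of loops at $q$. All its members map $K_q$ into itself. We shall find a finite $\Gamma\subset S$ with $\dim_HK_\Gamma>t$, which is absurd.

*Step 1: a divergent family of words.* Put $Z_n=\sum_{u\in L,\,|u|=n}\|u\|^t$. These sums are submultiplicative. If some $Z_n$ were less than $1$, the same would hold for a slightly smaller exponent, and the covers by the sets $f_u(I)$ would give $\dim_H\pi(E)<t$. So $Z_n\ge1$ for all $n$, and consequently $Z_{n+1}\ge Z_n/2$ infinitely often.

Let $A=|\mathcal A|$. By (1), $Z_{n+1}\le A\sum_{u\in L,\,|u|=n}\|f_u\|_0^t$. Hence for infinitely many $n$, the words with $\|f_u\|_0^t\ge\|u\|^t/4A$ contribute at least $1/4A$ to $Z_n$. Keep these words, for a sequence of such lengths whose gaps tend to infinity. Their pairs

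$$\bigl(f_u(0),\ (f_u-f_u(0))/\|u\|\bigr)$$

lie in a compact metrizable set in which all second components are non-constant. Some point $(x,F)$ of this set has the property that each of its neighborhoods carries a divergent sum of the $\|u\|^t$.

Selecting finite blocks of words from shrinking neighborhoods gives $\mathcal U\subseteq L$ with

$$\sum_{u\in\mathcal U}\|u\|^t=\infty,\qquad f_u(0)\to x,\qquad\frac{f_u-f_u(0)}{\|u\|}\to F\quad(|u|\to\infty). \tag{13}$$

We may assume that all $u\in\mathcal U$ label paths with the same initial vertex and the same terminal vertex. We shall freely discard finitely many of them.

*Step 2: a limit of least rank.* Let $\mathcal L$ be the closed set of all limits of $(h_n-h_n(0))/\lambda_n$, where $h_n\in S$, $\|h_n\|\to0$ and $\lambda_n>0$. Closing the words of $\mathcal U$ into loops shows that $\mathcal L\ne\{0\}$.

Choose a non-zero $F_0\in\mathcal L$ whose values at real points span a space $V$ of least dimension. Take $h_n,\lambda_n$ producing it, with $h_n(0)\to x_0$. Replacing $h_n$ by $\tilde hh_n$ only multiplies $F_0$ by an invertible matrix. So we may assume that each $h_n$ begins with $\tilde h$. Normalize so that $\|F_0\|_0=1$.

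Let $\sigma^+(G)$ and $\sigma^-(G)$ be the maximum and minimum of $|DG(x_0)e|$ over unit vectors $e\in V$. Let $\bar S$ be the closure of $\{\lambda g+b:g\in S,\ \lambda>0,\ b\in\mathbb R^N\}$. For $g\in S$, the sequence $gh_n$ shows that $Dg(x_0)F_0\in\mathcal L$. By closedness, $DG(x_0)F_0\in\mathcal L$ for all $G\in\bar S$.

Minimality of $\dim V$ now shows that $DG(x_0)|_V$ is either zero or injective. By compactness, for each $\epsilon>0$ there is $\epsilon'>0$ such that

$$\sigma^+(G)\ge\epsilon\|G\|\quad\Longrightarrow\quad\sigma^-(G)\ge\epsilon'\|G\|\qquad(G\in\bar S\cap\mathcal H). \tag{14}$$

Note that $F_0f_v\in\bar S$ and $\|F_0f_v\|\le\|v\|$ for every loop $v$ at $q$.

*Step 3: connecting words.* Fix a unit vector $e_0\in V$. Applying (N2) twice, choose non-empty words $w_2$ and then $w_1$ so that every $w_1uw_2$, $u\in\mathcal U$, is a loop at $q$, and

$$e:=D(Ff_{w_2})(x_0)e_0\ne0,\qquad D(F_0f_{w_1})(x)e\ne0.$$

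By (13), all but finitely many of the loops $v=w_1uw_2$ satisfy $\sigma^+(F_0f_v)\ge\epsilon_0\|u\|$, for a fixed $\epsilon_0>0$. Discard the others. In particular $\|v\|\asymp\|u\|$.

We add one further loop $v_0$. It begins with a high power of a loop whose fixed point is not $f_{w_1}(x)$, and is completed by (N2) so that $\sigma^+(F_0f_{v_0})>0$. We may assume $|v_0|\ge|w_2|$. After discarding finitely many $u$, the set $f_{v_0}(I)$ is disjoint from all the other sets $f_v(I)$.

Let $\mathcal V$ be the resulting set of loops. By (14) there is $\kappa\in(0,1]$ with

$$\sigma^-(F_0f_v)\ge\kappa\|v\|\qquad(v\in\mathcal V). \tag{15}$$

*Step 4: condition (A1).* Put $\gamma_v=h_nf_v$. The chain rule and Cauchy's estimates give, as $n\to\infty$,

$$D(G\gamma_v)=\lambda_n\bigl(DG(x_0)\,D(F_0f_v)+o(1)\|G\|\,\|v\|\bigr), \tag{16}$$

uniformly on $\Omega$, in $G\in\mathcal H$ and in $v\in\mathcal V$.

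Consider the cone $\mathcal K=\{G\in\mathcal H:\sigma^+(G)\ge\frac\kappa4\|G\|\}$. The map $D(F_0f_v)$ takes values in the complexification of $V$. So for large $n$ and $G\in\mathcal K$, (15) and (16) give

$$\|G\gamma_v\|\le2\lambda_n\|v\|\,\sigma^+(G),\qquad\sigma^+(G\gamma_v)\ge\tfrac\kappa2\lambda_n\|v\|\,\sigma^+(G). \tag{17}$$

Hence $\mathcal K$ is invariant under $G\mapsto G\gamma_v$. It contains the identity, and therefore every composition $g$ of the maps $\gamma_v$. By (14), all these compositions satisfy $\sigma^-(g)\ge\kappa'\|g\|$ for a fixed $\kappa'\in(0,1]$.

Choose a neighborhood $\mathcal N$ of $(x_0,V)$, among pairs consisting of a point of $I$ and a subspace of dimension $\dim V$. Take it so small that computing $\sigma^\pm(G)$ at any pair of $\mathcal N$ changes its value by at most $\kappa\|G\|/8$.

For $(y,V')\in\mathcal N$, the map $D(F_0f_v)(y)$ sends unit vectors of $V'$ to vectors of $V$ of length at least $\kappa\|v\|/2$. By (16) with $G$ the identity, for large $n$ the map $(y,V')\mapsto(\gamma_v(y),D\gamma_v(y)V')$ preserves $\mathcal N$. Thus $(g(x_0),Dg(x_0)V)\in\mathcal N$ for every composition $g$, and

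$$\|Gg\|\ge\tfrac\kappa8\|G\|\,\sigma^-(g)\ge\tfrac{\kappa\kappa'}8\|G\|\,\|g\|\qquad(G\in\mathcal K).$$

This gives (A1) with $\psi_0=\langle e_0,\cdot\rangle\in\mathcal K$ and $c=\kappa\kappa'/8$. We now fix $n$.

*Step 5: condition (A2).* Discard finitely many $u$, so that $v_0$ is the shortest member of $\mathcal V$ and distinct lengths in $\mathcal V$ differ by more than $|h_n|+|w_1|$. Suppose $\psi\gamma_v=\psi'\gamma_{v'}$ with $\psi,\psi'$ non-constant and $|v|\le|v'|$, and apply Corollary 4.5.

If $|v|=|v'|$, then $f_v$ matches $f_{v'}$, so $v=v'$ by (10). If $|v|<|v'|$, write $v'=w_1u'w_2$ and align the two stacks at their inner ends. The copy of $h$ inside $\gamma_v$ then lies opposite a subword of $u'$, and matches it. That subword belongs to $L$, contrary to our assumption on $h$.

*Step 6: conclusion.* By (13) and (17), $\sum_{v\in\mathcal V}(c\|\gamma_v\|)^t=\infty$. Since $\|u\|\le\theta^{|u|}$, divergence also shows that $\mathcal U$ contains two words of equal length. Choose a finite set $\Gamma$ of maps $\gamma_v$ that contains the maps of these two words and $\gamma_{v_0}$, and has $\sum_\Gamma(c\|\gamma\|)^t>1$.

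By the choice of $v_0$, the maps in $\Gamma$ have no common fixed point. Lemma 4.7(a) therefore gives (A3). As $t<1$, Theorem 3.1 yields $\dim_HK_\Gamma>t$, although $K_\Gamma\subseteq K_q$. □

### 5.2 The main result

Define

$$\Sigma^{\rm alt}=\{\pm(\omega_1,-\omega_2,\omega_3,-\omega_4,\dots):\omega\in\Sigma\}.$$

Call $(W',\Sigma')$ an *alternating twin* of $(W,\Sigma)$ if $W'=-W$ and $\Sigma'\cup(-\Sigma')=\Sigma^{\rm alt}$. A twin is the original network with the sign of its state reversed at every other time step.

**Theorem 5.2** *Let $(W,\Sigma)$ have generic weights and $0<\dim_HK<1$. Let $(W',\Sigma')$ be any driven network with $N$ neurons, over any alphabet, with fractal $K'$. Let $T$ be an invertible affine map. Suppose that*

$$C\subseteq T(K')\qquad\text{and}\qquad T(C')\subseteq K$$

*for some clusters $C$ of $K$ and $C'$ of $K'$. Then $T$ is a signed permutation, and $(W',\Sigma')$ relabelled by $T$ is either $(W,\Sigma)$ or an alternating twin of it. If $K=T(K')$, it is $(W,\Sigma)$.*

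The hypothesis on clusters holds whenever $K\cap O=T(K')\cap O\ne\emptyset$ for some open set $O$.

*Proof:* Primes refer to the second network. First, $W'$ is non-singular. If $\ell W'=0$ for a row vector $\ell\ne0$, then $\prod_{b\in\mathcal A'}\ell(\operatorname{artanh}x-b)$ vanishes on $K'$. Composing this function with $T^{-1}f_u$, for a long word $u$ with $\pi[u]\subseteq C$, contradicts (N1). It follows that all clusters of $K'$ have dimension $t$.

*Step 1: a stack passing through both networks.* If finitely many closed sets cover a cylinder, one of them contains a smaller cylinder. So there are a vertex $q$ and a synchronizing word $y$ of $\Sigma'$ with $T\pi'[y]\subseteq K_q$. If $\Sigma'\ne-\Sigma'$, lengthen $y$ so that it is not a word of $-\Sigma'$.

Likewise there are a vertex $q'$ and a synchronizing word $u$ of $\Sigma$, ending at $q$, with $T^{-1}\pi[u]\subseteq K'_{q'}$. Fix a loop $wb$ at $q$, where $w$ is non-empty and synchronizing and $b$ is a letter.

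Let $v=v_1\dots v_n$ be any word of $\Sigma'$ that begins with $y$, ends at $q'$, and has $n\ge|y|+3$. The stack

$$f_w\,(f_bT)\,f'_{v_1}\cdots f'_{v_{n-1}}\,(f'_{v_n}T^{-1})\,f_u$$

maps $K_q$ into itself. By Theorem 5.1 it matches the stack of a word of $\Sigma$. By (10), that word begins with $w\,a\,a_1\dots a_{n-1}$ for some letters $a,a_i$, and there are signed permutations $P_i$ with

$$f_bTP_0=f_a,\qquad f'_{v_i}P_i=P_{i-1}f_{a_i}\quad(1\le i<n). \tag{18}$$

*Step 2: the weights.* The first identity says that $TP_0$ is translation by $W^{-1}(a-b)$. So $P_0$ and $a$ do not depend on $v$. After relabelling the second network by $P_0^{-1}$, we may assume that $P_0=1$ and that $T$ is this translation.

The remaining identities read $W'P_i=P_{i-1}W$ and $v_i=P_{i-1}a_i$. The cases $i=1,2$ give $WP_1^{-1}P_2=P_1W$. By (10), $P_1=\varepsilon\in\{1,-1\}$. Therefore

$$W'=\varepsilon W,\qquad P_i=\varepsilon^i,\qquad a_i=\varepsilon^{i-1}v_i.$$

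*Step 3: the language.* For a word or sequence $\omega$, put $\hat\omega=(\varepsilon^{i-1}\omega_i)_i$. Every word beginning with $y$ can be extended to a word $v$ as in Step 1. Hence

$$E:=\{\hat\omega:\omega\in[y]\}\subseteq\Sigma,\qquad\pi'(\omega)=\pi(\hat\omega)\quad(\omega\in[y]).$$

Since $\pi(E)=\pi'[y]$ has dimension $t$, Theorem 5.1 shows that every word of $\Sigma$ occurs in a member of $E$. Also, every word of $\Sigma'$ occurs in a member of $[y]$. Sources are determined by their words. Thus $\Sigma'=\Sigma$ if $\varepsilon=1$, and $\Sigma'\cup(-\Sigma')=\Sigma^{\rm alt}$ if $\varepsilon=-1$.

In both cases, the choice of $y$ shows that $E$ is the whole cylinder $[\hat y]$ of $\Sigma$. So $T\pi[\hat y]\subseteq K_q$.

*Step 4: the translation vanishes.* Suppose $a\ne b$, and order $\mathcal A$ so that $b<a$. Let $E^*$ contain, for each point of $K$, its lexicographically least preimage under $\pi$. This preimage exists by compactness. By Theorem 5.1, the word $wa\hat y$ occurs in a member of $E^*$. Write that member as $zwa\omega$, with $z$ finite and $\omega\in[\hat y]$.

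We have $T\pi(\omega)=\pi(\tilde\omega)$ for some $\tilde\omega$ readable from $q$. Since $w$ is synchronizing, $zwb\tilde\omega\in\Sigma$. Since $f_a=f_bT$, this sequence codes the same point as $zwa\omega$. It is lexicographically smaller, a contradiction. So $a=b$, and $T$ is the identity after the relabelling. This proves the first assertion.

*Step 5: twins do not have the same fractal.* Suppose that $K'=K$ and $\varepsilon=-1$. Take a letter $d$ such that $dy$ is a word of $\Sigma'$. For each $\omega\in[y]$ we have $d\omega\in\Sigma'\subseteq\Sigma^{\rm alt}$. Since $\mathcal A\cap(-\mathcal A)=\emptyset$, it follows that $(-d)\hat\omega\in\Sigma$. Moreover $\pi'(d\omega)=-\pi((-d)\hat\omega)$.

So the cluster $C_1=\pi[(-d)\hat y]$ satisfies $-C_1\subseteq K$. Apply the first assertion to $(W,\Sigma)$ against itself, with $T=-1$. It gives $\Sigma=-\Sigma$ or $W=-W$, and both are false. □

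**Corollary 5.3** *Let $\Sigma$ be an infinite source whose alphabet satisfies (G1), and let $\rho$ be the spectral radius of the adjacency matrix of its graph. For Lebesgue-almost every $W$ with $\alpha_{\max}(W)<1/\rho$, Theorem 5.2 applies to $(W,\Sigma)$. In particular, no other driven network has the same activation fractal.*

*Proof:* Condition (G2) excludes only countably many proper algebraic sets of matrices. The set $K$ is covered by $O(\rho^n)$ sets of diameter $O(\alpha_{\max}(W)^n)$. This gives the bound

$$\dim_HK\le\frac{\log\rho}{-\log\alpha_{\max}(W)}<1,$$

as in Tiňo and Hammer (2003, Theorem 6.1).

Since $\Sigma$ is infinite, some vertex has two loops with different first letters. Their fixed points depend analytically on $W$ in the convex set $\{\alpha_{\max}(W)<1\}$, and they differ at $W=0$. So they differ for almost every $W$. High powers of the two loops then give bi-Lipschitz contractions of $I$ with disjoint images. Their attractor has positive dimension, so $\dim_HK>0$. □

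## 6 Discussion

Uniqueness of weights has a long history when the input-output map is given. Sussmann (1992) treated one hidden layer, Fefferman (1994) deep tanh networks, and Albertini and Sontag (1994) recurrent networks. Vlačić and Bölcskei (2021) gave a general theory based on the symmetries of the activation function.

Reading layers off the singularities of an analytic continuation is Fefferman's idea. Section 4.2 uses a real version of it, because our read-outs are arbitrary analytic functions known only near $I$. The main difference from this literature lies in the data. We start from a coincidence of two unlabelled sets, with no identity between functions. We know of no earlier theorem that recovers a network, or its source, from such data.

Tiňo and Hammer mention the inverse fractal problem as a possible application of their bounds (see also Melnik & Pollack, 1998). Generating systems and self-embeddings have been studied for self-similar sets (Feng & Wang, 2009; Elekes, Keleti & Máthé, 2010; Ma, 2026) and for self-affine carpets (Algom & Hochman, 2019). In those classes the generating system is never unique, since it can be iterated. Theorem 5.2 gives uniqueness in a non-linear class, with overlaps allowed and the directing graph unknown. The use of entropy growth to restrict self-embeddings appears in Hochman (2017).

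Section 3 follows the method of Hochman (2014). Bárány, Hochman and Rapaport (2019) adapted that method to projections of self-affine measures, and Bárány, Käenmäki and Kolossváry (2026) treat line projections of self-affine sets in all dimensions. For non-linear maps, dimension formulas are known for exponentially separated analytic systems on the line (Rapaport, 2024) and holomorphic systems in the plane (Feng & Rapaport, 2026). They are also known for a class of strongly separated non-conformal planar systems (Li, Pan, Tong & Xu, 2026). These results do not cover our maps, which are non-linear, non-conformal and overlapping in any dimension.

Three further ideas have close precedents. Condition (A2) is a relative of the dual separation condition of Bárány, Kolossváry and Troscheit (2025). The choice of a limit of least rank is borrowed from the theory of matrix semigroups (cf. Abels, Margulis & Soifer, 1995). Raising a critical exponent by adding one new element to a divergent family is modelled on Dal'Bo, Otal and Peigné (2000).

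## 7 Examples

*Logistic networks.* The substitution $y=2x-\mathbf 1$ turns a logistic network with matrix $W$ and net inputs $d_a$ into a tanh network with matrix $W/4$ and letters $d_a/2+W\mathbf 1/4$. Differences of letters do not depend on $W$, and $\mathcal A\cap(-\mathcal A)=\emptyset$ for almost every $W$. If distinct $d_a$ differ in every coordinate, the proof of Corollary 5.3 therefore applies when $\alpha_{\max}(W)<4/\rho$.

The experiments of Tiňo and Hammer use five neurons and $\rho=4$. The condition then reads $\alpha_{\max}(W)<1$. It holds, for instance, whenever all recurrent weights lie in $(-0.2,0.2)$.

*Twins occur.* Let $\Sigma$ consist of all sequences over $\mathcal A$. Then $\Sigma^{\rm alt}$ is generated by a graph with two vertices, and $(-W,\Sigma^{\rm alt})$ has fractal $K\cup(-K)$. This agrees with $K$ near every point of $K\setminus(-K)$. Under the hypotheses of Theorem 5.2, that set is non-empty. So twins cannot be dropped from the local statement.

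*Failure at dimension one.* Take one neuron with $W\in(1/2,1)$, and let it be driven by all sequences over two small letters $0<a<b$. Let $J$ be the interval between the two fixed points. Both maps have slope greater than $1/2$ on $J$, so their images cover $J$ and $K=J$. Every nearby $W'$, with letters adjusted to keep the fixed points, has the same fractal. Thus the theorem fails at $\dim_HK=1$, even for generic weights.

## 8 Conclusion

For almost all small weights, the activation fractal of a sigmoid RNN determines both the network and the language that drives it. The upper dimension bound of Tiňo and Hammer marks out an explicit range of weights in which this holds. Although the clusters resemble one another, Theorem 5.2 and (10) show that the identity is the only affine map taking one cluster onto another.

The result is a uniqueness theorem for exact data. It gives no reconstruction algorithm and no estimate of the precision needed. We also leave open whether (G2) can be replaced by finitely many inequalities, and whether uniqueness persists when $1\le\dim_HK<N$.

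## References

Abels, H., Margulis, G.A., & Soifer, G.A. (1995). Semigroups containing proximal linear maps. *Israel Journal of Mathematics*, 91, 1–30.

Albertini, F., & Sontag, E.D. (1994). Uniqueness of weights for recurrent nets. In *Systems and Networks: Mathematical Theory and Applications (Proc. MTNS '93)*. Akademie Verlag.

Algom, A., & Hochman, M. (2019). Self-embeddings of Bedford–McMullen carpets. *Ergodic Theory and Dynamical Systems*, 39, 577–603.

Bárány, B., Hochman, M., & Rapaport, A. (2019). Hausdorff dimension of planar self-affine sets and measures. *Inventiones Mathematicae*, 216, 601–659.

Bárány, B., Käenmäki, A., & Kolossváry, I. (2026). Projections of self-affine sets onto lines. arXiv:2607.14740.

Bárány, B., Kolossváry, I., & Troscheit, S. (2025). On exponential separation of analytic self-conformal sets on the real line. arXiv:2509.07888.

Christiansen, M.H., & Chater, N. (1999). Toward a connectionist model of recursion in human linguistic performance. *Cognitive Science*, 23.

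Dal'Bo, F., Otal, J.-P., & Peigné, M. (2000). Séries de Poincaré des groupes géométriquement finis. *Israel Journal of Mathematics*, 118, 109–124.

Elekes, M., Keleti, T., & Máthé, A. (2010). Self-similar and self-affine sets: measure of the intersection of two copies. *Ergodic Theory and Dynamical Systems*, 30, 399–440.

Falconer, K.J. (1990). *Fractal Geometry: Mathematical Foundations and Applications*. Wiley.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 507–555.

Feng, D.-J., & Wang, Y. (2009). On the structures of generating iterated function systems of Cantor sets. *Advances in Mathematics*, 222, 1964–1981.

Feng, Z., & Rapaport, A. (2026). Dimension of self-conformal measures associated to an exponentially separated holomorphic IFS. arXiv:2608.17137.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180, 773–822.

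Hochman, M. (2017). Some problems on the boundary of fractal geometry and additive combinatorics. In *Recent Developments in Fractals and Related Fields*. Birkhäuser.

Kolen, J.F. (1994). The origin of clusters in recurrent neural network state space. In *Proceedings of the Sixteenth Annual Conference of the Cognitive Science Society* (pp. 508–513).

Li, J., Pan, W., Tong, Y., & Xu, D. (2026). Dimensions of surface repellers and attractors of non-linear planar IFSs. arXiv:2608.30744.

Lind, D., & Marcus, B. (1995). *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press.

Ma, C.-Y. (2026). Separation conditions for iterated function systems with a common attractor. arXiv:2609.17190.

Melnik, O., & Pollack, J.B. (1998). A gradient descent method for a neural fractal memory. In *Proceedings of the International Joint Conference on Neural Networks*. IEEE Press.

Rapaport, A. (2024). Dimension of self-conformal measures associated to an exponentially separated analytic IFS on $\mathbb R$. arXiv:2412.16753.

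Sussmann, H.J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 589–593.

Tiňo, P., & Hammer, B. (2003). Architectural bias in recurrent neural networks: Fractal analysis. *Neural Computation*, 15, 1931–1957.

Vlačić, V., & Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 107485.
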